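# Sharp smoothness conditions for the convergence of the Sun–Liu descent conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Liu proved that $\liminf\|g_k\|=0$ for a family of descent conjugate gradient methods containing the Polak–Ribière–Polyak and Liu–Storey formulas. They assumed a bounded level set, a Lipschitz gradient and, in the Liu–Storey case, a sufficiently small initial step. We analyse the same algorithm, with arbitrary line search parameters, on functions that are bounded below and whose gradient is uniformly continuous on the initial level set. Outside the Liu–Storey case, we prove that $\|g_k\|\to0$ with no further assumption. In the Liu–Storey case, a concave modulus of continuity $\omega$ of the gradient guarantees convergence if and only if $\omega(t)=o(t^{1/2})$. It guarantees convergence on convex functions if and only if $\omega(t)=o(t^{1/3})$, and a uniform iteration bound if and only if $\omega(t)=O(t)$. At the exponents $1/2$ and $1/3$ we bound $\limsup\|g_k\|$ with the best possible constants. All counterexamples are two-dimensional.

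*Mathematics Subject Classification.* 90C30, 65K05.

*Key words and phrases.* Conjugate gradient method, global convergence, modulus of continuity, counterexample.

## 1. Introduction

We study the problem
$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$
for a continuously differentiable function $f$ with gradient $g$. Writing $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$, a conjugate gradient method has the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.2}$$
This paper concerns the family
$$\beta_{k+1}=\frac{g_{k+1}^\top y_k}{D_k},\qquad D_k=u_1\|g_k\|^2-u_2g_k^\top d_k, \tag{1.3}$$
where $u_1,u_2\ge0$ and $u_1+u_2>0$. The pair $(u_1,u_2)=(1,0)$ gives the Polak–Ribière–Polyak (PRP) formula, and $(0,1)$ gives the Liu–Storey (LS) formula. We call $u_1=0$ the LS case.

Powell [10] showed that the PRP method can fail with exact line searches. Grippo and Lucidi [6, 7] designed Armijo-type searches under which its limit points are stationary, and simpler searches were given by Dai [3] and by Yu, Guan and Wei [14]. Dai et al. [4] showed that sufficient descent is not essential in the convergence theory of conjugate gradient methods. Shi and Shen [12] treated the LS formula, and Shi and Guo [11] treated (1.3) with $u_1+u_2=1$. To our knowledge, the convergence theorems for the unmodified formulas with these searches rely on a Lipschitz gradient. Li, Ni and Zhang [8] handle non-Lipschitz gradients by modifying the method. Chan-Renous-Legoubin and Royer [2] obtain complexity bounds by adding restarts.

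Sun and Liu [13] combined (1.3) with a backtracking search that starts from $cD_k/\|d_k\|^2$ and asks only that the next direction be a descent direction. Their Theorem 3.1 states that $\liminf\|g_k\|=0$ if the initial level set is bounded, $g$ is $L$-Lipschitz on a convex set containing it, and either $u_1>0$ or $Lc<1$.

We leave their algorithm unchanged and determine how much smoothness it needs. Our standing assumption is the following.

**Assumption 1.1.** (H1): $f\in C^1(\mathbb R^n)$ and $\Delta:=f(x_1)-\inf f<\infty$.

(H2): $g$ is uniformly continuous on $\Omega=\{x: f(x)\le f(x_1)\}$. That is,
$$\omega_f(t):=\sup\{\|g(x)-g(x')\|: x,x'\in\Omega,\ \|x-x'\|\le t\}\to0\quad\text{as }t\downarrow0.$$

Every $C^1$ function with $\Omega$ bounded satisfies Assumption 1.1. For $0<\nu<1$ we put
$$\kappa_\nu=\limsup_{t\downarrow0}\omega_f(t)/t^\nu\in[0,\infty].$$
A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. Under Assumption 1.1 we prove the following.

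1. If $u_1>0$, then $\|g_k\|\to0$.
2. If $u_1=0$, then $\limsup\|g_k\|\le c\kappa_{1/2}^2/2$, and equality can hold with both sides positive. In particular, a Hölder exponent above $1/2$ gives $\|g_k\|\to0$ for every $c$, whereas the exponent $1/2$ does not suffice for any $c$.
3. If $u_1=0$ and $f$ is convex, the critical exponent is $1/3$, again with an explicit best constant. Strong convexity does not lower this exponent.
4. If $g$ is Lipschitz on $\Omega$, every member of the family reaches $\|g_k\|<\varepsilon$ in $O(\varepsilon^{-2})$ iterations. If $u_1=0$, no weaker modulus gives any uniform iteration bound.

Section 2 recalls the algorithm and analyses its line search. Section 3 contains the convergence theorems, and Section 4 shows that they are sharp. Section 5 concludes.

## 2. The method

**Algorithm 2.1** (Sun and Liu [13]).

Step 0: Choose $x_1$ with $g_1\ne0$, and parameters $c>0$, $\rho,\mu\in(0,1)$, $u_1,u_2\ge0$ with $u_1+u_2>0$. Set $d_1=-g_1$ and $k=1$.

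Step 1: Let $\alpha_k$ be the largest of the numbers $\rho^jcD_k/\|d_k\|^2$, $j=0,1,\dots$, for which $x_{k+1}$ and $d_{k+1}$, computed from (1.2) and (1.3), satisfy
$$f(x_{k+1})\le f(x_k)+\mu\alpha_k\bigl(g_k^\top d_k-c\alpha_k\|d_k\|^2\bigr), \tag{2.1}$$
$$g_{k+1}^\top d_{k+1}<0. \tag{2.2}$$

Step 2: Increase $k$ by one and return to Step 1.

**Remark 2.1.** We omit the stopping test of [13] in order to study the infinite sequence. Note that (2.2) forces $g_{k+1}\neq0$.

It is convenient to normalize the directions. Put
$$\gamma_k=\|g_k\|,\quad v_k=\frac{d_k}{\|d_k\|},\quad a_k=-g_k^\top v_k,\quad \sigma_k=\alpha_k\|d_k\|,\quad e_k=\frac{D_k}{\|d_k\|}=\frac{u_1\gamma_k^2}{\|d_k\|}+u_2a_k.$$
The recursion becomes
$$d_{k+1}=-g_{k+1}+b_kv_k,\qquad b_k=\frac{g_{k+1}^\top y_k}{e_k},\qquad |b_k|\le\gamma_{k+1}\frac{\|y_k\|}{e_k}. \tag{2.3}$$
The trial steps have lengths $t=\rho^jce_k$, so $\sigma_k\le ce_k$. Condition (2.1) reads
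$$f(x_k+tv_k)\le f(x_k)-\mu t(a_k+ct). \tag{2.4}$$

We shall use an elementary fact.

(F) *If $h\in C^1[0,t]$ and $h'(r)<0$ whenever $h(r)\le h(0)$, then $h\le h(0)$ on $[0,t]$.*

Indeed, if $h(r_1)>h(0)$, the last $r<r_1$ with $h(r)\le h(0)$ has $h'(r)\ge0$.

**Lemma 2.1.** *Let Assumption 1.1 hold and let $g_k^\top d_k<0$. If $t>0$ satisfies*
$$\omega_f(t)+2\mu ct<(1-\mu)a_k,\qquad \omega_f(t)<e_k, \tag{2.5}$$
*then every trial step of length at most $t$ satisfies (2.1) and (2.2). Hence Algorithm 2.1 is well defined, and*
$$\sigma_k\ge\min\{ce_k,\rho t\}. \tag{2.6}$$

*Proof.* Since (2.5) persists when $t$ decreases, it suffices to consider the length $t$. Let
$$h(r)=f(x_k+rv_k)-f(x_k)+\mu r(a_k+cr).$$
If $0\le r\le t$ and $h(r)\le0$, then $x_k+rv_k\in\Omega$, so
$$h'(r)\le\omega_f(t)-(1-\mu)a_k+2\mu ct<0.$$
By (F), inequality (2.4) holds, and the trial point lies in $\Omega$.

The gradient $g_+$ at this point is nonzero, because $\|g_+-g_k\|\le\omega_f(t)<a_k\le\gamma_k$. By (2.3), the corresponding direction $d_+$ satisfies
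$$g_+^\top d_+\le-\|g_+\|^2\bigl(1-\omega_f(t)/e_k\bigr)<0.$$
Finally, either $\sigma_k=ce_k$, or the length $\sigma_k/\rho$ was rejected and therefore exceeds $t$. □

## 3. Global convergence

Throughout this section, Assumption 1.1 holds and $\{x_k\}$ is generated by Algorithm 2.1.

**Lemma 3.1.** *We have*
$$\sum_{k\ge1}\sigma_k^2\le\frac{\Delta}{\mu c}, \tag{3.1}$$
*and hence $\sigma_k\to0$ and $y_k\to0$. If $r>0$ and $\omega_f(r)\le1$, then $\|g\|\le G:=1+\Delta/r$ on $\Omega$.*

*Proof.* Summing (2.4) gives (3.1), and $\|y_k\|\le\omega_f(\sigma_k)$.

Let $x\in\Omega$ have $\gamma=\|g(x)\|>1$, and put $h(t)=f(x-tg(x)/\gamma)$. If $0\le t\le r$ and $h(t)\le h(0)$, then $h'(t)\le1-\gamma<0$. By (F), this bound holds on all of $[0,r]$. Thus $r(\gamma-1)\le\Delta$. □

The next lemma uses the familiar fact that a small change of gradient nearly restarts a method of PRP type; compare Property (∗) of Gilbert and Nocedal [5].

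**Lemma 3.2.** *For every $\varepsilon>0$ there is $\bar\sigma>0$ such that*
$$\gamma_{k+1}\ge\varepsilon\ \text{ and }\ \|y_k\|\le e_k/2\quad\Longrightarrow\quad\sigma_{k+1}\ge\bar\sigma.$$
*If $\omega_f\le\omega$ for a modulus $\omega$, then $\bar\sigma$ can be chosen to depend only on $\varepsilon$, $\omega$ and the parameters.*

*Proof.* By (2.3), $\|d_{k+1}+g_{k+1}\|\le\gamma_{k+1}/2$. Hence $-g_{k+1}^\top d_{k+1}\ge\gamma_{k+1}^2/2$ and $\|d_{k+1}\|\le3\gamma_{k+1}/2$. It follows that $a_{k+1}\ge\varepsilon/3$ and $e_{k+1}\ge(u_1+u_2)\varepsilon/3$. Now apply Lemma 2.1 at iteration $k+1$. □

Without a Lipschitz condition, the ratio $\|y_k\|/e_k$ in (2.3) can be unbounded, and so can the directions. In the LS case the quantity that governs convergence is instead
$$\Lambda=\limsup_{k\to\infty}\frac{\|y_k\|^2}{e_k}.$$

**Lemma 3.3.** *Let $u_1=0$ and $\varepsilon>\Lambda/2$. There is $\eta>0$ such that $D_{k+1}\ge\eta\gamma_{k+1}^2$ for all large $k$ with $\gamma_{k+1}\ge\varepsilon$.*

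*Proof.* Write $g,\gamma,v,y$ for $g_{k+1},\gamma_{k+1},v_k,y_k$. Then $g^\top v=y^\top v-a_k\le\|y\|$, so
$$4\gamma(g^\top y)(v^\top y)\le\bigl((g+\gamma v)^\top y\bigr)^2\le2\gamma(\gamma+g^\top v)\|y\|^2\le2\gamma(\gamma+\|y\|)\|y\|^2.$$
Using (2.3) and $e_k=u_2a_k$, we obtain for $\gamma\ge\varepsilon$
$$\frac{D_{k+1}}{u_2\gamma^2}=1-\frac{(g^\top y)(v^\top y)}{e_k\gamma^2}+\frac{g^\top y}{u_2\gamma^2}\ge1-\Bigl(1+\frac{\|y\|}{\varepsilon}\Bigr)\frac{\|y\|^2}{2\varepsilon e_k}-\frac{\|y\|}{u_2\varepsilon}.$$
The lower limit of the right side is $1-\Lambda/(2\varepsilon)>0$. □

For $u_1=0$ define
$$\theta_j=cu_2\rho^j,\qquad \Theta=\max_{j\ge0}\theta_j(1-\mu-\mu c\theta_j). \tag{3.2}$$
Since $\theta_j\downarrow0$, the maximum is attained and is positive.

**Lemma 3.4.** *Let $u_1=0$. Then $\Lambda\le c\kappa_{1/2}^2$. If $f$ is convex, then also $\Lambda\le 2u_2^{-1}\sqrt{\Theta\kappa_{1/3}^3}$.*

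*Proof.* The first bound follows from $\|y_k\|^2/e_k\le c\,\omega_f(\sigma_k)^2/\sigma_k$.

For the second, we adapt the standard proof of cocoercivity [9, Theorem 2.1.5]. We may assume $\kappa_{1/3}<\infty$. Fix $H>\kappa_{1/3}$. For large $k$ with $y_k\ne0$, put $w=y_k/\|y_k\|$ and $t=(\|y_k\|/H)^3$, which tends to $0$.

We have $f(x_{k+1})\le f(x_2)<f(x_1)$, and $\|g\|\le G$ on $\Omega$. So for large $k$ the segment from $x_{k+1}$ to $x_{k+1}-tw$ lies in $\Omega$. Also $\omega_f(r)\le Hr^{1/3}$ for $r\le t$. Convexity and integration along the segment give
$$f(x_k)-\sigma_ka_k-tg_k^\top w\le f(x_{k+1}-tw)\le f(x_{k+1})-tg_{k+1}^\top w+\tfrac34Ht^{4/3}.$$
Since $\sigma_k=\theta_ja_k$ for some $j$, inequality (2.4) yields
$$\frac{\|y_k\|^4}{4H^3}=t\|y_k\|-\tfrac34Ht^{4/3}\le f(x_{k+1})-f(x_k)+\sigma_ka_k\le\Theta a_k^2.$$
Take square roots, divide by $e_k=u_2a_k$, and let $k\to\infty$ and then $H\downarrow\kappa_{1/3}$. □

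We can now prove the main result.

**Theorem 3.1.** *Under Assumption 1.1, Algorithm 2.1 has the following properties for all $c>0$ and $\rho,\mu\in(0,1)$.*

*(i) If $u_1>0$, then $\lim_{k\to\infty}\|g_k\|=0$.*

*(ii) If $u_1=0$, then*
$$\limsup_{k\to\infty}\|g_k\|\le\frac c2\,\kappa_{1/2}^2.$$

*(iii) If $u_1=0$ and $f$ is convex, then*
$$\limsup_{k\to\infty}\|g_k\|\le\frac{\sqrt\Theta}{u_2}\,\kappa_{1/3}^{3/2}.$$

*Proof.* If $u_1>0$, take any $\varepsilon>0$. If $u_1=0$, we may assume $\Lambda<\infty$ by Lemma 3.4, and we take any $\varepsilon>\Lambda/2$. By the same lemma, it suffices to prove $\limsup\gamma_k\le\varepsilon$.

Consider a large index $k$ with $\gamma_{k+1}\ge\varepsilon$. We have $D_{k+1}\ge\eta\gamma_{k+1}^2$, with $\eta=u_1$ if $u_1>0$ and with $\eta$ from Lemma 3.3 otherwise. Since $\sigma_{k+1}\to0$, Lemma 3.2 gives $e_k<2\|y_k\|$. By (2.3), $\|d_{k+1}\|\le3\gamma_{k+1}\|y_k\|/e_k$, and therefore
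$$e_{k+1}=\frac{D_{k+1}}{\|d_{k+1}\|}\ge\frac{\eta\varepsilon}{3\|y_k\|}\,e_k.$$
As $y_k\to0$, there is $k_0$ such that
$$k\ge k_0,\ \ \gamma_{k+1}\ge\varepsilon\quad\Longrightarrow\quad e_k<2\|y_k\|\ \text{ and }\ e_{k+1}\ge2e_k. \tag{3.3}$$
The two conclusions cannot both hold for all large $k$. Hence $\gamma_i<\varepsilon$ for infinitely many $i$.

Now let $l$ be large with $\gamma_l\ge\varepsilon$, and let $i$ be the last index before $l$ with $\gamma_i<\varepsilon$. Then $i\ge k_0$, and (3.3) applies to $k=i,\dots,l-1$. Thus
$$\|x_l-x_i\|\le c\sum_{k=i}^{l-1}e_k\le2ce_{l-1}\le4c\|y_{l-1}\|.$$
Consequently $\gamma_l\le\varepsilon+\omega_f(4c\|y_{l-1}\|)$, and the last term tends to $0$. □

We next give iteration bounds.

**Theorem 3.2.** *Let Assumption 1.1 hold.*

*(i) If $g$ is $L$-Lipschitz on $\Omega$, then $\sum_k\|g_k\|^2\le C\Delta$, where $C$ depends only on $L$ and the parameters. Thus at most $C\Delta\varepsilon^{-2}$ iterates have $\|g_k\|\ge\varepsilon$.*

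*(ii) If $u_1>0$ and $\omega_f\le\omega$ for a modulus $\omega$, then the first index with $\|g_k\|<\varepsilon$ is bounded in terms of $\varepsilon$, $\omega$, the parameters and an upper bound for $\Delta$.*

*Proof.* (i) As in [13, Lemma 3.1], the bound $\|y_k\|\le Lce_k$ gives $|b_k|\le Lc\gamma_{k+1}$ and $\|d_k\|\le(1+Lc)\gamma_k$. Hence
$$e_k\ge\Bigl(\frac{u_1}{1+Lc}+u_2\Bigr)a_k.$$
Lemma 2.1 now gives $a_k\le C'\sigma_k$, with $C'$ depending only on $L$ and the parameters. By (2.3), $\gamma_{k+1}^2=a_{k+1}\|d_{k+1}\|+b_kg_{k+1}^\top v_k$. Therefore
$$\gamma_{k+1}\le(1+Lc)a_{k+1}+Lc(a_k+L\sigma_k)\le C''(\sigma_k+\sigma_{k+1}).$$
Also $\gamma_1=a_1\le C'\sigma_1$. Square, sum and use (3.1).

(ii) Suppose $\gamma_k\ge\varepsilon$ for $k\le M$. Take $G$ from Lemma 3.1 with $\omega(r)\le1$. By (2.3),
$$e_{k+1}\ge\frac{u_1\varepsilon\, e_k}{e_k+\|y_k\|}\qquad(k<M).$$
Choose $\bar e\in(0,u_1\varepsilon/2]$ with $\omega(c\bar e)\le u_1\varepsilon/2$. If $e_k\le\bar e$, then $e_{k+1}\ge e_k$. Otherwise $e_{k+1}\ge u_1\varepsilon\bar e/(\bar e+2G)$. Since $e_1\ge u_1\varepsilon$, induction gives
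$$e_k\ge e_*:=\min\{\bar e,\ u_1\varepsilon\bar e/(\bar e+2G)\}\qquad(k\le M).$$
Choose $t>0$ with $\omega(t)\le e_*/2$. By Lemma 3.2, for each $k<M$ either $\sigma_k>t$ or $\sigma_{k+1}\ge\bar\sigma$. So (3.1) gives $(M-1)\min\{t,\bar\sigma\}^2\le2\Delta/(\mu c)$. □

**Remark 3.1.** Part (i) applies under the assumptions of [13, Theorem 3.1], without the condition $Lc<1$. The order $\varepsilon^{-2}$ is optimal among dimension-free bounds for first-order methods on functions with Lipschitz gradient [1].

## 4. Counterexamples

In this section $u_1=0$ and $n=2$, while $c,\rho,\mu,u_2$ are arbitrary. Following the strategy of Powell [10], we first prescribe the gradients and then construct a function that produces them.

We fix a sufficiently small $\delta>0$, depending only on the parameters. The constants in $O(\delta)$ and $O(\delta^2)$ depend only on the parameters, and in particular not on $k$. Observe that the recursion (2.3) involves only gradients and directions.

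**Lemma 4.1.** *Let $s\in\{-1,1\}$, and prescribe numbers*
$$a_1=\delta,\qquad 0<a_k\le4^{-k}\delta^4\quad(k\ge2). \tag{4.1}$$
*There are nonzero $g_k,d_k\in\mathbb R^2$ satisfying $d_1=-g_1$, (2.3) and $-g_k^\top v_k=a_k$, with the following properties.*

*(a) We have $g_1=(-\delta,0)$ and $g_2=(p,1)$ with $0<p<u_2\delta$. For $k\ge2$, $g_k=g_2+O(\delta^2)$. Moreover $g_k\to g_*$ with $\ell:=\|g_*\|>0$.*

*(b) For $k\ge2$, we have $v_k=s^k(1,0)+O(\delta)$ and $y_k=s\lambda_k(v_k+n_k)$. Here $n_k=(0,1)+O(\delta)$ is a unit vector orthogonal to $v_k$, and $\lambda_k>0$ satisfies*
$$a_k/\lambda_k=O(\delta^2),\qquad \lambda_k(\lambda_k+a_{k+1})=(1+O(\delta))u_2a_k. \tag{4.2}$$

*(c) If $\{a_k\}$ is decreasing, then $\lambda_k^2=(1+O(\delta))u_2a_k$ and $\|y_k\|^2/(u_2a_k)\to2\ell$.*

*Proof.* Here $e_k=u_2a_k$. At each stage we must choose $g_{k+1}$ so that
$$E:=-g_{k+1}^\top d_{k+1}-a_{k+1}\|d_{k+1}\|=0.$$
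For $k=1$ and $g_2=(p,1)$, we have $b_1=(p^2+\delta p+1)/(u_2\delta)$ and $d_2=(b_1-p,-1)$. At $p=0$, $E>0$ because $a_2\le\delta^4$. At $p=u_2\delta$, $-g_2^\top d_2=-\delta p$, so $E<0$. Choose a zero between these values. Then $v_2=(1,0)+O(\delta)$.

Let $k\ge2$, and suppose the construction has reached $g_k,d_k$ with $\lambda_j\le2\sqrt{e_j}$ for $2\le j<k$. By (4.1), $g_k=g_2+O(\delta^2)$. We can therefore write $g_k=-a_kv_k+h_kn_k$, where $h_k=(\gamma_k^2-a_k^2)^{1/2}=1+O(\delta)$ and $n_k$ is as in (b).

For $0\le\lambda\le2\sqrt{e_k}$, set $g_{k+1}=g_k+s\lambda(v_k+n_k)$. Then $b_k=sB$, where
$$B=\frac{\lambda(h_k-a_k+2s\lambda)}{e_k},\qquad -g_{k+1}^\top d_{k+1}=\gamma_{k+1}^2-B(\lambda-sa_k). \tag{4.3}$$
The $n_k$-component of $d_{k+1}$ is nonzero. At $\lambda=0$, $E=\gamma_k^2-a_{k+1}\gamma_k>0$. At $\lambda=2\sqrt{e_k}$, $E\le-3+O(\delta)<0$. Let $\lambda_k$ be a zero between these values, and let $B_k$ be the corresponding $B$. This completes the induction. Since $\sum\lambda_k<\infty$, it also proves (a).

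Because $\bigl|\|d_{k+1}\|-B_k\bigr|\le\gamma_{k+1}\le2$, the equation $E=0$ implies
$$\bigl|B_k(\lambda_k+a_{k+1}-sa_k)-\gamma_{k+1}^2\bigr|\le2a_{k+1}. \tag{4.4}$$
Hence $1/B_k\le2(\lambda_k+a_k+a_{k+1})$, which is $O(\delta^2)$ and tends to $0$. By (4.3), $a_k/\lambda_k$ is also $O(\delta^2)$ and tends to $0$. Substituting (4.3) into (4.4) gives (4.2), together with
$$\lambda_k(\lambda_k+a_{k+1})/e_k\to\ell.$$
Since $\|y_k\|^2=2\lambda_k^2$, part (c) follows.

Finally, $v_k\perp n_k$ gives $v_k=\pm(1,0)+O(\delta)$. The identity $d_{k+1}=sB_kv_k-g_{k+1}$ gives $v_{k+1}=sv_k+O(\delta^2)$, which determines the signs. □

Our functions will be sums of pieces at widely separated scales. The next lemma estimates the resulting moduli.

**Lemma 4.2.** *Let $0<\nu<1$, $K\ge1$ and $\varphi(r)=\min\{1,r^\nu,Kr\}$. Let $r_k,t_k>0$ satisfy $t_{k+1}/t_k\to0$ and $r_k/t_k^\nu\to\kappa\in(0,\infty)$. Put $S(t)=\sum_kr_k\varphi(t/t_k)$. Then*
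$$\limsup_{t\downarrow0}S(t)/t^\nu\le\kappa.$$
*If $\omega$ is a modulus with $\inf_k\omega(t_k)/t_k^\nu>0$, then $S(t)=O(\omega(t))$ as $t\downarrow0$.*

*Proof.* Let $t_{k+1}\le t\le t_k$ with $k\to\infty$. The terms of index at least $k+2$ sum to $O(t_{k+2}^\nu)=o(t^\nu)$. Those of index at most $k-1$ sum to $O(t\,t_{k-1}^{\nu-1})=o(t^\nu)$.

Each of the two remaining terms is at most $(\kappa+o(1))t^\nu$. If $t\ge\sqrt{t_kt_{k+1}}$, the term of index $k+1$ is at most $r_{k+1}=o(t^\nu)$. Otherwise the term of index $k$ is at most $Kr_kt/t_k=o(t^\nu)$. This proves the first claim.

The same estimates give
$$S(t)=O\bigl(t_{k+1}^\nu+t\,t_k^{\nu-1}\bigr)=O\bigl(\omega(t_{k+1})+t\,\omega(t_k)/t_k\bigr).$$
This is $O(\omega(t))$, by monotonicity and concavity. □

We first show that the bound in Theorem 3.1(ii) is attained.

**Theorem 4.1.** *Let $u_1=0$, and let $\omega$ be a modulus with $\limsup_{t\downarrow0}\omega(t)/t^{1/2}>0$. There are a coercive $f\in C^1(\mathbb R^2)$ and a starting point such that $\omega_f=O(\omega)$, the iterates of Algorithm 2.1 converge, and*
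$$\lim_{k\to\infty}\|g_k\|=\frac c2\,\kappa_{1/2}^2>0.$$

*Proof.* Choose $a_k$ satisfying (4.1), $a_{k+1}\le\delta^2a_k/k$ and $\inf_k\omega(a_k)/\sqrt{a_k}>0$. Apply Lemma 4.1 with $s=-1$. Put
$$\sigma_k=cu_2a_k,\qquad x_1=0,\qquad x_{k+1}=x_k+\sigma_kv_k,\qquad x_*=\lim x_k.$$
For $k\ge2$, parts (b) and (c) give
$$\xi_k:=x_{k+2}-x_k=\sigma_k(v_k+O(\delta)),\qquad \zeta_k:=g_{k+2}-g_k=-\lambda_k(v_k+n_k+O(\delta)).$$
Both error terms also tend to $0$, so
$$\|\zeta_k\|^2/\|\xi_k\|\to2\ell/c. \tag{4.5}$$

*Interpolating the gradients.* Let $A_k$ be $\|\zeta_k\|/\|\xi_k\|$ times the reflection that exchanges the directions of $\xi_k$ and $\zeta_k$. Then $A_k$ is symmetric and $A_k\xi_k=\zeta_k$. The angle between $\xi_k$ and $\zeta_k$ is $3\pi/4+O(\delta)$. So $A_k$ has an orthonormal eigenbasis whose vectors make angles $\pi/8+O(\delta)$ and $3\pi/8+O(\delta)$ with $\xi_k$. Every vector within angle $\pi/10$ of $\xi_k$ has positive coordinates in this basis.

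Let $P_k$ be the projection onto the rectangle with diagonal $[x_k,x_{k+2}]$ and sides parallel to this basis. Define
$$V_k(x)=A_k\bigl(P_k(x)-x_{k+2}\bigr).$$
In the eigenbasis, each component of $V_k$ is a continuous function of the corresponding coordinate alone. Thus $V_k$ is a gradient field. Moreover $\|V_k\|\le\|\zeta_k\|$ and
$$\|V_k(x)-V_k(x')\|\le\|\zeta_k\|\min\{1,\|x-x'\|/\|\xi_k\|\}. \tag{4.6}$$
By uniform convergence, $g_*+\sum_{k\ge2}V_k=\nabla F$ for some $F\in C^1(\mathbb R^2)$.

Consider the polygonal path through $x_2,x_4,\dots,x_*,\dots,x_5,x_3$, in this order. All its edges, and hence all its chords, point within angle $O(\delta)$ of $(1,0)$. Removing the open edge $(x_k,x_{k+2})$ leaves two parts. By the angle condition, $P_k=x_k$ on the part containing $x_k$, and $P_k=x_{k+2}$ on the other part.

Hence, for $j\ge2$, we have $V_k(x_j)=-\zeta_k$ if $k\in\{j,j+2,\dots\}$, and $V_k(x_j)=0$ otherwise. The sum telescopes, and $\nabla F(x_j)=g_j$.

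*Checking the decrease.* On the edge $[x_k,x_{k+2}]$, the field $V_k$ is affine and all other $V_j$ are constant. Therefore
$$F(x_{k+2})-F(x_k)=g_k^\top\xi_k+\tfrac12\zeta_k^\top\xi_k.$$
Here $\zeta_k^\top\xi_k=-(1+O(\delta))\lambda_k\sigma_k$, and
$$g_k^\top\xi_k=-\sigma_ka_k-\sigma_{k+1}(a_{k+1}+y_k^\top v_{k+1})=O(\delta)\lambda_k\sigma_k.$$
Since $\lambda_{k+1}\sigma_{k+1}=O(\delta)\lambda_k\sigma_k$, summing over $k,k+2,\dots$ gives $F(x_k)-F(x_*)=(\frac12+O(\delta))\lambda_k\sigma_k$. Together with (4.2), this yields
$$F(x_k)-F(x_{k+1})=\bigl(\tfrac12+O(\delta)\bigr)\lambda_k\sigma_k\ge\mu\sigma_k(a_k+c\sigma_k)\qquad(k\ge2).$$

*Completing the function.* All $x_k$ with $k\ge2$ lie in the open ball of radius $\sigma_1/3$ about $x_2$. Take a smooth $\chi:\mathbb R^2\to[0,1]$ that equals $1$ on this ball and vanishes outside the concentric ball of radius $2\sigma_1/3$. Set
$$f=\chi F+(1-\chi)Q,\qquad Q(x)=Q_0+g_1^\top x+\|x\|^2,$$
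with $Q_0$ so large that (2.4) holds for $k=1$ and $t=\sigma_1$.

Then $f$ is coercive and $g(x_k)=g_k$ for all $k$. At each iteration the first trial length $ce_k=\sigma_k$ satisfies (2.4), and (2.2) holds because $a_{k+1}>0$. So the algorithm generates $\{x_k\}$.

The gradient of $f$ is $\chi\nabla F$ plus a Lipschitz field, and $\nabla F$ is bounded. By (4.6), for some $C$,
$$\omega_f(t)\le Ct+\sum_{k\ge2}\|\zeta_k\|\min\{1,t/\|\xi_k\|\}.$$
The lengths $\|\xi_k\|$ are comparable to $a_k$, so concavity gives $\inf_k\omega(\|\xi_k\|)/\|\xi_k\|^{1/2}>0$. By (4.5) and Lemma 4.2 with $\nu=1/2$ and $K=1$, we get $\omega_f=O(\omega)$ and $\kappa_{1/2}^2\le2\ell/c$. Since $\|g_k\|\to\ell>0$, Theorem 3.1(ii) gives the reverse inequality. □

We turn to convex functions. Let $\theta$ be a value $\theta_j$ attaining the maximum in (3.2). Fix $K\ge1$ and $m>0$ such that
$$m\theta\le\min\{\mu,\tfrac12\},\qquad \Theta_m:=\Theta-\tfrac12m\theta^2>0.$$
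Put $\varphi(r)=\min\{1,r^{1/3},Kr\}$ and $I=\int_0^1(1-\varphi(r))\,dr$. Then $\frac14\le I\le\frac12$, and $I\to\frac14$ as $K\to\infty$.

**Lemma 4.3.** *Take the sequences of Lemma 4.1 with $s=1$. Put $\sigma_k=\theta a_k$, $x_1=0$, $x_{k+1}=x_k+\sigma_kv_k$, and*
$$z_k=y_k-m\sigma_kv_k,\qquad \tau_k=\frac{\Theta_ma_k^2}{I\|z_k\|}.$$
*For each $M\in\{3,4,\dots\}\cup\{\infty\}$ there is an $m$-strongly convex $f\in C^1(\mathbb R^2)$ on which Algorithm 2.1 generates the points $x_k$ and gradients $g_k$ for all $k\le M$, and*
$$\omega_f(t)\le C_0t+\sum_{2\le k<M}\|z_k\|\varphi(t/\tau_k). \tag{4.7}$$
*The constant $C_0$ depends only on $\delta$, $m$ and the parameters.*

*Proof.* We first check that
$$z_j^\top v_k>0\qquad(j,k\ge1). \tag{4.8}$$
For $j\ge2$ this follows from $z_j=\lambda_j((1,1)+O(\delta))$ and $v_k=(1,0)+O(\delta)$. For $j=1$, we have $z_1=g_2+\delta(1-m\theta)v_1$, so $z_1^\top v_1=p+\delta(1-m\theta)\ge\delta/2$. If $k\ge2$, then
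$$g_2^\top v_k=-a_k+(g_2-g_k)^\top v_k=O(\delta^2),$$
so $z_1^\top v_k\ge\delta/2+O(\delta^2)>0$.

Put $w_k=z_k/\|z_k\|$ and $T_k=\sigma_kw_k^\top v_k>0$. We choose Lipschitz nondecreasing functions $\Pi_k$ such that
$$\Pi_k=0\text{ on }(-\infty,-T_k],\qquad \Pi_k=1\text{ on }[0,\infty),\qquad \|z_k\|\int_{-T_k}^0\Pi_k=\Theta_ma_k^2. \tag{4.9}$$

For $k\ge2$, take $\Pi_k(r)=1-\varphi(\max\{-r,0\}/\tau_k)$. This satisfies (4.9) because $\tau_k=O(\delta^2)a_k\le\sigma_k/2\le T_k$. Concavity of $\varphi$ gives $|\Pi_k(r)-\Pi_k(r')|\le\varphi(|r-r'|/\tau_k)$.

For $k=1$, condition (4.9) requires the mean of $\Pi_1$ on $[-T_1,0]$ to be
$$q=\frac{\Theta_m/\theta}{1-m\theta+p/\delta}.$$
We have $0<p/\delta<u_2$ and $0<\Theta_m/\theta<1-\mu\le1-m\theta$. So $q$ lies in a compact subinterval of $(0,1)$ independent of $p$. Let $\Pi_1$ rise linearly from $0$ to $1$ on the interval with centre $-qT_1$ and half-width $\min\{q,1-q\}T_1$. Since $\|z_1\|\le2$ and $T_1\ge\theta\delta^2/4$, the Lipschitz constant of $\|z_1\|\Pi_1$ is bounded in terms of $\delta$, $m$ and the parameters.

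Now define
$$\psi_k(x)=\|z_k\|\int_{-\infty}^{w_k^\top(x-x_{k+1})}\Pi_k(r)\,dr,\qquad f(x)=g_1^\top x+\frac m2\|x\|^2+\sum_{1\le k<M}\psi_k(x).$$
Each $\psi_k$ is convex, with $\psi_k(0)=0$ by (4.8) and $\|\nabla\psi_k\|\le\|z_k\|$. As $\sum\|z_k\|<\infty$, the function $f$ is $C^1$ and $m$-strongly convex, and it satisfies (4.7).

Let $k<M$. By (4.8) and (4.9), on the segment $[x_k,x_{k+1}]$ we have $\nabla\psi_j=z_j$ for $j<k$ and $\nabla\psi_j=0$ for $j>k$. The gradient $\nabla\psi_k$ goes from $0$ to $z_k$ along the segment. Hence $g(x_k)=g_k$, $g(x_{k+1})=g_{k+1}$, and
$$f(x_{k+1})-f(x_k)=-\sigma_ka_k+\tfrac12m\sigma_k^2+\Theta_ma_k^2=-\mu\sigma_k(a_k+c\sigma_k).$$
The difference of the two sides of (2.4) is strictly convex in $t$ and vanishes at $0$ and $\sigma_k$. So all longer steps are rejected. The length $\sigma_k=\theta a_k$ is a trial length and satisfies (2.4), while (2.2) holds because $a_{k+1}>0$. Thus this length is accepted. □

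**Theorem 4.2.** *Let $u_1=0$ and let $\omega$ be a modulus.*

*(i) Suppose $\limsup_{t\downarrow0}\omega(t)/t^{1/3}>0$, and let $0<\eta<1$. There are a strongly convex $f\in C^1(\mathbb R^2)$ and a starting point such that $\omega_f=O(\omega)$, the iterates converge, and*
$$\lim_{k\to\infty}\|g_k\|\ge(1-\eta)\frac{\sqrt\Theta}{u_2}\,\kappa_{1/3}^{3/2}>0.$$

*(ii) Suppose $\omega(t)/t\to\infty$ as $t\downarrow0$. There are $\varepsilon_0,C>0$ with the following property. For every integer $M\ge3$, some strongly convex $f\in C^1(\mathbb R^2)$ and some starting point satisfy $\omega_f\le C\omega$, $\Delta\le C$, and $\|g_k\|\ge\varepsilon_0$ for all $k\le M$.*

*Proof.* (i) Choose decreasing $a_k$ satisfying (4.1), $a_{k+1}/a_k\to0$ and $\inf_k\omega(a_k^{3/2})/\sqrt{a_k}>0$. Apply Lemma 4.3 with $M=\infty$. The iterates converge and $\|g_k\|\to\ell>0$.

By Lemma 4.1(c), $\|z_k\|^2/a_k\to2\ell u_2$. Thus $\tau_k/a_k^{3/2}$ has a positive finite limit, and
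$$\frac{\|z_k\|^3}{\tau_k}=\frac{I\|z_k\|^4}{\Theta_ma_k^2}\to\frac{4I\ell^2u_2^2}{\Theta_m}.$$
By (4.7) and Lemma 4.2, $\omega_f=O(\omega)$ and $\kappa_{1/3}^3\le4I\ell^2u_2^2/\Theta_m$. For small $m$ and large $K$ we have $\Theta_m/(4I)\ge(1-\eta)^2\Theta$, which gives the stated bound. Finally, $\kappa_{1/3}>0$ by Theorem 3.1(iii).

(ii) Fix $m$ and take $K=1$, so that $\varphi(r)=\min\{1,r\}$. For any sequence satisfying (4.1) and any $k\ge2$, relation (4.2) gives $\|z_k\|\le2\lambda_k\le4u_2a_k/a_{k+1}$. Consequently
$$\|z_k\|\varphi(t/\tau_k)\le C_1a_{k+1}^{-2}\min\{a_ka_{k+1},\,t\}, \tag{4.10}$$
where $C_1$ depends only on $m$ and the parameters.

Set $a_k=4^{-k}\delta^4$ for $k\ge M$. Then choose $a_{M-1},\dots,a_2$, in this order, so small that (4.1) holds and
$$\frac{\omega(a_ka_{k+1})}{a_ka_{k+1}}\ge2^kC_1a_{k+1}^{-2}.$$
By monotonicity and concavity of $\omega$, the right side of (4.10) is at most $2^{-k}\omega(t)$ for $2\le k<M$. The function of Lemma 4.3 therefore satisfies $\omega_f(t)\le C_0t+\omega(t)$.

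Strong convexity and $\|g_1\|=\delta$ give $\Delta\le\delta^2/(2m)$ and $\operatorname{diam}\Omega\le4\delta/m$. On $[0,4\delta/m]$, the function $t$ is at most a constant multiple of $\omega(t)$. Hence $\omega_f\le C\omega$ with $C$ independent of $M$. Finally, $\|g_k\|\ge\delta$ for $k\le M$ by Lemma 4.1(a), so we may take $\varepsilon_0=\delta$. □

To summarize, consider problems of any dimension that satisfy Assumption 1.1. Say that a modulus $\omega$ *guarantees convergence* if $\|g_k\|\to0$ whenever $\omega_f=O(\omega)$. Say that it *guarantees a uniform iteration bound* if, for all $C,\varepsilon>0$, there is $M$ such that $\min_{k\le M}\|g_k\|<\varepsilon$ whenever $\omega_f\le C\omega$ and $\Delta\le C$.

**Corollary 4.1.** *Fix any parameters of Algorithm 2.1. The moduli that give each guarantee are exactly the following, where $t\downarrow0$.*

| Guarantee | $u_1>0$ | $u_1=0$ |
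|---|---|---|
| Convergence | every $\omega$ | $\omega(t)=o(t^{1/2})$ |
| Convergence on convex, or on strongly convex, functions | every $\omega$ | $\omega(t)=o(t^{1/3})$ |
| Uniform iteration bound | every $\omega$ | $\omega(t)=O(t)$ |

*Proof.* Sufficiency follows from Theorems 3.1 and 3.2, and necessity from Theorems 4.1 and 4.2. For the last row, note that $\omega(t)/t$ is nonincreasing. It is therefore either bounded on $(0,\infty)$ or tends to $\infty$ as $t\downarrow0$. □

## 5. Conclusion

For $u_1>0$, the Sun–Liu method drives the gradient to zero on every $C^1$ function with a bounded initial level set. For $u_1=0$, the restriction $Lc<1$ is unnecessary, but some smoothness beyond $C^1$ is needed. The critical Hölder exponent is $1/2$ in general and $1/3$ for convex functions, and a uniform iteration bound requires a Lipschitz modulus. By Corollary 4.1, any positive value of $u_1$ removes all three restrictions.
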